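# Stable inertial projection methods have the proximal point complexity, up to a logarithm, on each Lipschitz monotone equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free projection methods for convex constrained monotone equations are often modified, by a new search direction or an inertial step, in the hope of faster convergence. We determine how much these modifications can gain on a given equation. Let the map be monotone and Lipschitz on $\mathbb R^n$. Consider all methods with the Solodov–Svaiter line search, sufficient descent directions bounded by a multiple of the residual, and constant inertia in an explicit stable range. Count the iterations needed to come within distance $\varepsilon$ of the solution set from the worst starting point in a ball. We prove that, on each fixed solvable equation, this count is that of the projected proximal point iteration, up to one unavoidable logarithm and constant factors in the count and in $\varepsilon$. The constants depend only on the Lipschitz constant and the parameters. Without constraints, the same holds for the residual stopping test. As consequences, we identify the condition number that governs these methods on invertible linear monotone systems, and we obtain an $O(1/\varepsilon)$ residual complexity for unconstrained gradient equations. The latter also holds for any inertia bounded away from one under a $1/k^2$ safeguard.

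**Keywords:** Monotone equations; Inertial algorithm; Derivative-free method; Projection method; Proximal point algorithm; Iteration complexity

## 1 Introduction

This paper is about the speed of derivative-free methods for the problem

$$\text{find } x\in\mathcal C \text{ such that } h(x)=0, \tag{1}$$

where $\mathcal C\subset\mathbb R^n$ is closed and convex, $h$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and a solution exists.

Many such methods descend from the hyperplane projection method of Solodov and Svaiter [2], adapted to constraints in [3]. A line search along a direction $d_k$ produces a hyperplane that separates the current point from the solutions. The point is projected onto this hyperplane and then onto $\mathcal C$. Convergence requires little of $d_k$, and a large literature varies the direction, usually by borrowing a conjugate gradient formula; see [4, 5]. Ibrahim, Kumam, Abubakar and Abubakar [1] added an inertial step, in the tradition of Polyak [6] and Alvarez and Attouch [7], to the Dai–Yuan type method of Liu and Feng [4]. They reported lower iteration counts on most of their tests.

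The purpose of these modifications is speed, but the usual analysis does not separate the variants. Summing the Fejér inequality gives a best residual of order $k^{-1/2}$; see [8, 9] for complexity bounds over all monotone maps. Error bounds give linear convergence and are essentially necessary for it [10]. However, an error bound with constant $c$ only places the cost of halving the error between the orders $c$ and $c^2$. Lower bounds for stationary methods [11] concern specially built operators, and leave room for large gains on other equations.

We therefore ask: *on a given equation (1), can the search direction or the inertial step change the order of convergence?*

For the class described in the abstract, the answer is no. With unit relaxation, the stable range of constant inertia is $\theta<\sqrt5-2$, or $\theta<1/3$ without constraints. Fix a ball of radius $R$ about a solution. Let $N^+(\varepsilon)$ be the number of iterations that suffices to reach distance $\varepsilon$ from the solution set, from every feasible start in the ball, whatever admissible directions are used. Let $N^-(\varepsilon)$ be the number that suffices when the directions are chosen in the best way, even with knowledge of the solutions. Theorem 4.7 shows that

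$$N^-(\varepsilon)\le N^+(\varepsilon)\le K\,N^-(\varepsilon/K)\,\log_2(2R/\varepsilon),\qquad 0<\varepsilon\le R, \tag{2}$$

where $K$ depends only on $L$ and the parameters. It also bounds both counts by the halving time of the projected proximal point iteration, which involves no direction, line search or inertia. The logarithm disappears for polynomial rates (Theorem 4.9). Theorem 4.8 gives the corresponding results for residuals. Thus upper and lower bounds for one classical iteration transfer to the whole class, equation by equation.

Viewing a method as an approximate proximal point iteration is an established idea [9, 12]. The closest tools are Kobayashi's comparison of two discretizations [13] and the theory of asymptotic equivalence [14, Sect. 8]. That theory transfers convergence between proximal sequences and flows, for square-summable steps or for subdifferentials. Our comparison lemma is in the same spirit, but keeps the dissipation of the method. This absorbs part of the discretization error, and the Fejér decrease pays for the rest, so the steps need not vanish. Our treatment of inertia follows [7, 15]. To our knowledge, the equivalence of rates on each fixed equation is new.

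The results have limits. They allow constant-factor gains, and $K$ can be large. They do not cover anchoring, which is known to accelerate [16], or inertia tending to one. The line search of [1] is covered only after clipping one factor (Remark 3.1). For the safeguarded inertia of [1], we transfer rates and lower bounds only down to a level set by the safeguard.

Section 2 collects known facts, and Sect. 3 defines the methods. Section 4 proves the main results, and Sect. 5 applies them to test problems.

## 2 Preliminaries

We use the Euclidean norm and the induced matrix norm. The solution set of (1) is $S$, and $D(x)=\operatorname{dist}(x,S)$. The projection onto $\mathcal C$ is $P_{\mathcal C}$.

**Definition 2.1** The map $h$ is *monotone* if $\langle h(x)-h(y),x-y\rangle\ge0$ for all $x,y$. It is *$L$-Lipschitz* if $\|h(x)-h(y)\|\le L\|x-y\|$ for all $x,y$. The *normal cone* at $q\in\mathcal C$ is $N_{\mathcal C}(q)=\{\nu:\langle\nu,x-q\rangle\le0\text{ for all }x\in\mathcal C\}$.

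**Lemma 2.2** *Let $h$ be monotone and $1$-Lipschitz on $\mathbb R^n$.*

(i) *$P_{\mathcal C}$ is nonexpansive and $x-P_{\mathcal C}x\in N_{\mathcal C}(P_{\mathcal C}x)$. If $\nu\in N_{\mathcal C}(q)$ and $\tilde\nu\in N_{\mathcal C}(\tilde q)$, then $\langle\nu-\tilde\nu,q-\tilde q\rangle\ge0$.*

(ii) *The resolvent $J=(I+h)^{-1}$ is single valued on $\mathbb R^n$, and*
$$\|Jx-Jy\|^2+\|(I-J)x-(I-J)y\|^2\le\|x-y\|^2 .$$

(iii) *The function $\operatorname{res}(x):=\|x-Jx\|=\|h(Jx)\|$ satisfies*
$$\operatorname{res}(Jx)\le\operatorname{res}(x)\le\|h(x)\|\le2\operatorname{res}(x).$$

Parts (i) and (ii) are standard [17]. The three inequalities in (iii) follow from (ii), monotonicity and Lipschitz continuity, respectively.

## 3 Proposed framework

We keep the structure of the method in [1] and leave the direction free.

**Algorithm 1** (Inertial projection method with free directions)

**(S.0)** Fix $a>0$, $r\in(0,1)$, $0<\underline\sigma\le\bar\sigma$, $0<c_0\le c_1$, $\gamma\in(0,2)$ and $\theta\in[0,1)$. Take $x_0=x_1\in\mathcal C$ and $k=1$.

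**(S.1)** Choose $\theta_k\in[0,\theta]$ and put $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**(S.2)** Choose any $d_k$ such that
$$\langle h(w_k),d_k\rangle\le-c_0\|h(w_k)\|^2,\qquad \|d_k\|\le c_1\|h(w_k)\|. \tag{3}$$

**(S.3)** Let $\alpha_k$ be the first $\alpha$ among $a,ar,ar^2,\dots$ with
$$-\langle h(w_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\|d_k\|^2, \tag{4}$$
where $\sigma\in[\underline\sigma,\bar\sigma]$ may change between trials. Put $z_k=w_k+\alpha_kd_k$.

**(S.4)** Put
$$x_{k+1}=P_{\mathcal C}\big[w_k-\gamma\lambda_kh(z_k)\big],\qquad \lambda_k=\frac{\langle h(z_k),w_k-z_k\rangle}{\|h(z_k)\|^2},$$
with $\lambda_k=1$ if $h(w_k)=0$.

**(S.5)** Increase $k$ by one and go to (S.1).

A *run* is an infinite sequence produced by any admissible choices. We consider two inertial rules.

**(I1)** *Stable constant inertia:* $\theta_k=\theta$ and $\omega(1-\theta)^2>\theta(1+\theta)$. Here $\omega=1-\gamma/2$ in general, and $\omega=2/\gamma-1$ if $\mathcal C=\mathbb R^n$.

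**(I2)** *Safeguarded inertia:* $\theta<1$ is arbitrary and $\theta_k\|x_k-x_{k-1}\|^2\le\rho_k$, for a given summable sequence $\rho_k\ge0$.

*Remark 3.1* Rule (I2) with $\rho_k=k^{-2}$ is the safeguard of [1]. Any direction formula, including those of [1, 4], becomes admissible if it is replaced by $-c_0h(w_k)$ whenever (3) fails. The line search of [1] has $\sigma\|h(w_k+\alpha d_k)\|$ in place of $\sigma$. It has the form (4) once this factor is clipped to a fixed positive interval.

**Assumption 1**

(A1) $S$ is nonempty.

(A2) $h$ is monotone on $\mathbb R^n$.

(A3) $h$ is $L$-Lipschitz on $\mathbb R^n$.

Assumption 1 is in force throughout. It is global because $w_k$ and $z_k$ may lie outside $\mathcal C$. Replacing $(h,d_k,a,\underline\sigma,\bar\sigma)$ by $(h/L,d_k/L,La,\underline\sigma/L,\bar\sigma/L)$ leaves the iterates unchanged, so **we take $L=1$**.

The letter $K$ denotes constants, possibly different at each occurrence, that depend only on the parameters in (S.0) after this scaling (and on $\omega$). They do not depend on $n$, $h$, $R$, $\varepsilon$, the start or the directions, nor otherwise on $\mathcal C$. We write $X\asymp Y$ for $X/K\le Y\le KX$.

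Fix $x^*\in S$ and $R>0$, and let $\mathcal B=\{x\in\mathcal C:\|x-x^*\|\le R\}$.

**Definition 3.2** The *reference sequence* from $p_1\in\mathcal C$ is $p_{k+1}=\Pi p_k$, where $\Pi=P_{\mathcal C}\circ J$. Its *halving time* $T(\varepsilon)$ is the least $m\ge1$ such that
$$D(\Pi^mx)\le\tfrac12\max\{D(x),\varepsilon\}\quad\text{for all }x\in\mathcal B .$$
When $\mathcal C=\mathbb R^n$, we define $T^\circ(\varepsilon)$ in the same way, with $\operatorname{res}$ in place of $D$.

Both functions are nonincreasing in $\varepsilon$.

**Definition 3.3** Fix the parameters and the inertial rule.

- $N^+(\varepsilon)$ is the least $N\ge1$ such that every run with $x_1\in\mathcal B$ has $D(x_{k+1})\le\varepsilon$ for all $k\ge N$.
- $N^-(\varepsilon)$ is the least $N\ge1$ such that, for every $x_1\in\mathcal B$, some run has $D(x_{k+1})\le\varepsilon$ for some $1\le k\le N$.
- $M^+(\varepsilon)$ is the least $N\ge1$ such that every run with $x_1\in\mathcal B$ has $\min_{k\le N}\|h(w_k)\|\le\varepsilon$. We define $M^-(\varepsilon)$ likewise, requiring only one such run for each $x_1\in\mathcal B$.

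The complexity of any particular direction rule lies between the lower and upper counts.

## 4 Convergence result

We first put the runs and the reference sequence into a common form. We then compare any two sequences of that form.

**Lemma 4.1** *The line search is well defined, and*
$$\alpha_k\asymp1,\qquad \lambda_k\asymp1,\qquad \|h(w_k)\|\asymp\|w_k-z_k\|\asymp\|h(z_k)\| .$$

*Proof* If $h(w_k)=0$, then $d_k=0$ and the claims are immediate. Otherwise, (3) and (A3) give
$$-\langle h(w_k+\alpha d_k),d_k\rangle\ge(c_0/c_1^2-\alpha)\|d_k\|^2 .$$
So (4) holds whenever $\alpha\le c_0/((1+\bar\sigma)c_1^2)$, and $\alpha_k\asymp1$. Since $c_0\|h(w_k)\|\le\|d_k\|\le c_1\|h(w_k)\|$, we get $\|w_k-z_k\|\asymp\|h(w_k)\|$.

By (4), $\langle h(z_k),w_k-z_k\rangle\ge\underline\sigma\|w_k-z_k\|^2$. Hence
$$\underline\sigma\|w_k-z_k\|\le\|h(z_k)\|\le\|h(w_k)\|+\|w_k-z_k\|\le K\|w_k-z_k\| .$$
Finally, $\underline\sigma\|w_k-z_k\|^2/\|h(z_k)\|^2\le\lambda_k\le\|w_k-z_k\|/\|h(z_k)\|$. □

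In particular, each line search uses a bounded number of evaluations.

**Definition 4.2** Let $\kappa\ge2$ be an integer. A *scheme* $Y$ with constant $\kappa$ consists of points $y_k,z_k\in\mathbb R^n$, $q_k\in\mathcal C$, normals $\nu_k\in N_{\mathcal C}(q_k)$, steps $\mu_k\in[1/\kappa,\kappa]$ and numbers $b_k,e_k,\xi_k\ge0$, for $k\ge1$. We require $\sum\xi_k<\infty$ and, with $\bar y_k=(y_k+y_{k+1})/2$,

(D1) $\ y_{k+1}=y_k-\mu_k(h(z_k)+\nu_k)$;

(D2) $\ \max\{\|h(z_k)\|,\|\nu_k\|,\|y_k-z_k\|,\|y_k-q_k\|,e_k\}\le\kappa b_k$;

(D3) $\ G_k:=2\mu_k\big[\langle h(z_k),\bar y_k-z_k\rangle+\langle\nu_k,\bar y_k-q_k\rangle\big]\ge b_k^2+e_{k+1}^2-e_k^2-\xi_k$.

We write
$$W_k^2=D(y_k)^2+e_k^2,\qquad \Sigma_k=\sum_{l\ge k}b_l^2,\qquad \Xi_k=\sum_{l\ge k}\xi_l .$$

Here $b_k^2$ is the energy dissipated in step $k$, $e_k^2$ is stored inertial energy, and $\xi_k$ is an error. Every tail of a scheme is again a scheme.

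**Lemma 4.3** *There is a $\kappa$, depending only on the parameters, for which the following hold.*

(i) *Each reference sequence is a scheme with $y_k=p_k$, $q_k=p_{k+1}$, $e_k=\xi_k=0$ and $b_k\asymp\|h(p_k)\|$. If $\mathcal C=\mathbb R^n$, then $b_k=\operatorname{res}(p_k)$.*

(ii) *Each run under* (I1) *or* (I2) *gives a scheme with $y_1=x_1$, $e_1=0$, $q_k=x_{k+1}$ and*
$$\|h(w_k)\|+\|w_k-x_{k+1}\|\le Kb_k. \tag{5}$$
*Under* (I2), *$\xi_k\le K(\rho_k+\rho_{k+1})$. Under* (I1), *$\xi_k=0$ and, with $\vartheta=(1+\theta)/2$,*
$$b_k^2\le K\sum_{l\le k}\vartheta^{k-l}\|h(w_l)\|^2. \tag{6}$$

*Proof* (i) Take $z_k=Jp_k$, $\nu_k=z_k-p_{k+1}$ and $\mu_k=1$. Then $p_k-z_k=h(z_k)$, and expansion gives $G_k=\|h(z_k)\|^2+\|\nu_k\|^2$. Let this be $b_k^2$. Conditions (D1)–(D3) follow. Since $p_k\in\mathcal C$, we have $\|\nu_k\|\le\|z_k-p_k\|$, so Lemma 2.2(iii) gives $b_k\asymp\|h(p_k)\|$.

(ii) Put
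$$\Delta_k=x_k-x_{k-1},\qquad u_k=\gamma\lambda_kh(z_k),\qquad v_k=w_k-u_k-x_{k+1}\in N_{\mathcal C}(x_{k+1}),$$
and
$$g_k=u_k+v_k=w_k-x_{k+1}=\theta_k\Delta_k-\Delta_{k+1}.$$
Let $t=1/(1-\theta)$ and $t_k=1+\theta_k+\theta_k\theta_{k+1}+\cdots\in[1,t]$, so that $t_k-1=\theta_kt_{k+1}$. Define
$$y_k=x_k+(t_k-1)\Delta_k,\qquad \mu_k=t_{k+1}\gamma\lambda_k,\qquad \nu_k=v_k/(\gamma\lambda_k).$$
Then $y_{k+1}-y_k=-t_{k+1}g_k$, which is (D1), and $\mu_k\asymp1$.

Let $m_k=(w_k+x_{k+1})/2$. The definition of $\lambda_k$ gives $\langle u_k,w_k-z_k\rangle=\|u_k\|^2/\gamma$. Therefore
$$2\langle u_k,m_k-z_k\rangle+2\langle v_k,m_k-x_{k+1}\rangle=\delta_k:=(2/\gamma-1)\|u_k\|^2+\|v_k\|^2 .$$
Also $\bar y_k-m_k=\frac12(t_{k+1}-1)(\theta_k\Delta_k+\Delta_{k+1})$. It follows that
$$G_k=t_{k+1}\Big[\delta_k+(t_{k+1}-1)\big(\theta_k^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2\big)\Big]. \tag{7}$$
By Lemma 4.1 and $y_k-w_k=\theta_k(t_{k+1}-1)\Delta_k$, the left side of (5) and the first four quantities in (D2) are at most
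$$K\big(\sqrt{\delta_k}+\theta_k\|\Delta_k\|\big). \tag{8}$$

Under (I2), equation (7) and $t_{k+1}-1\le t\theta_{k+1}$ give $G_k\ge\delta_k-t^2\rho_{k+1}$. Take $e_k=0$, $b_k^2=\delta_k+\rho_k$ and $\xi_k=\rho_k+t^2\rho_{k+1}$. Then (D3) holds, and (8) gives (D2) and (5).

Under (I1), $t_k=t$ and $t-1=\theta t$. We have $\delta_k\ge\omega\|g_k\|^2$, by the Cauchy–Schwarz inequality in general and because $v_k=0$ when $\mathcal C=\mathbb R^n$. Moreover,
$$t\|g_k\|^2\ge\|\Delta_{k+1}\|^2-\theta\|\Delta_k\|^2 .$$
Let $\omega'$ be the midpoint of $\theta(1+\theta)t^2$ and $\omega$. Then (7) yields
$$G_k\ge t(1-\omega'/\omega)\delta_k+(\omega'-\theta t^2)\|\Delta_{k+1}\|^2-(\omega'\theta-\theta^3t^2)\|\Delta_k\|^2 .$$
Thus (D3) holds with $\xi_k=0$, $e_k^2=(\omega'-\theta t^2)\|\Delta_k\|^2$ and
$$b_k^2=t(1-\omega'/\omega)\delta_k+(1-\theta)\big(\omega'-\theta(1+\theta)t^2\big)\|\Delta_k\|^2 .$$
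All three coefficients are positive by (I1), so (8) again gives (D2) and (5).

Finally, $x_k\in\mathcal C$ implies that both $\|\Delta_{k+1}\|$ and $\|v_k\|$ are at most $\theta\|\Delta_k\|+\|u_k\|$. Since $\Delta_1=0$, we get $b_k\le K\sum_{l\le k}\vartheta^{k-l}\|h(w_l)\|$. The Cauchy–Schwarz inequality gives (6). □

From now on all schemes have this constant $\kappa$.

**Lemma 4.4** *For every scheme and every $\bar x\in S$,*
$$\|y_{k+1}-\bar x\|^2+e_{k+1}^2+b_k^2\le\|y_k-\bar x\|^2+e_k^2+\xi_k. \tag{9}$$
*Consequently,*
$$W_{k+1}^2+b_k^2\le W_k^2+\xi_k, \tag{10}$$
*and $y_k$ and $q_k$ converge to a point of $S$.*

*Proof* We have $\|y_k-\bar x\|^2-\|y_{k+1}-\bar x\|^2=2\mu_k\langle h(z_k)+\nu_k,\bar y_k-\bar x\rangle$. This is at least $G_k$, because $\langle h(z_k),z_k-\bar x\rangle\ge0$ and $\langle\nu_k,q_k-\bar x\rangle\ge0$. This proves (9), and taking $\bar x$ nearest to $y_k$ gives (10).

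Hence $y_k$ is bounded, $b_k\to0$, and $\|y_k-\bar x\|$ converges for each $\bar x\in S$. By (D2), every cluster point belongs to $S$, so the sequence converges. □

In particular, $\Pi$ maps $\mathcal B$ into itself and does not increase $D$. Dini's theorem on the compact set $\mathcal B$ shows that $T$ and $T^\circ$ are finite.

The next lemma is the key estimate. Its right side contains the dissipation of only one of the two schemes.

**Lemma 4.5** *Let $Y$ and $\tilde Y$ be schemes. For each $m\ge1$ there is an index $1\le i\le\kappa^2m$ such that*
$$\|y_i-\tilde q_m\|^2+\sum_{l\le m}\tilde b_l^2\le K\Big(\|y_1-\tilde y_1\|^2+\tilde e_1^2+\tilde\Xi_1+\sum_{k\le i}b_k^2\Big). \tag{11}$$

*Proof* Put $\tau_k=\mu_1+\dots+\mu_{k-1}$. Let $y(\tau)$ be the piecewise affine curve with $y(\tau_k)=y_k$. On $(\tau_k,\tau_{k+1})$, let $z,q,\nu,b,H$ equal $z_k,q_k,\nu_k,b_k,h(z_k)$. Then $\dot y=-H-\nu$, and (D2) gives
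$$\|H\|,\ \|\nu\|\le\kappa b,\qquad \|y-z\|,\ \|y-q\|\le3\kappa^2b .$$
Do the same for $\tilde Y$, using its own times $\tilde\tau_l$.

By monotonicity, $\langle H-\tilde H,z-\tilde z\rangle\ge0$ and $\langle\nu-\tilde\nu,q-\tilde q\rangle\ge0$. Hence, for almost every $\tau$,
$$\begin{aligned}
\frac{d}{d\tau}\|y-\tilde y\|^2&\le-2\langle H-\tilde H,(y-z)-(\tilde y-\tilde z)\rangle-2\langle\nu-\tilde\nu,(y-q)-(\tilde y-\tilde q)\rangle\\
&\le-2\big[\langle\tilde H,\tilde y-\tilde z\rangle+\langle\tilde\nu,\tilde y-\tilde q\rangle\big]+12\kappa^3b^2+24\kappa^3b\tilde b\\
&\le-2\big[\langle\tilde H,\tilde y-\tilde z\rangle+\langle\tilde\nu,\tilde y-\tilde q\rangle\big]+\frac{\tilde b^2}{2\kappa}+300\kappa^7b^2 .
\end{aligned}$$
Since $\tilde y$ is affine on each of its steps, the first term in the last line integrates to exactly $-\tilde G_l$ over step $l$.

Let $\tau^*=\tilde\tau_{m+1}$, and choose $i$ with $\tau_i<\tau^*\le\tau_{i+1}$. Then $(i-1)/\kappa<\kappa m$, so $i\le\kappa^2m$. Integrating over $[0,\tau^*]$ and using (D3) for $\tilde Y$, we obtain
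$$\|y(\tau^*)-\tilde y_{m+1}\|^2+\frac12\sum_{l\le m}\tilde b_l^2\le\|y_1-\tilde y_1\|^2+\tilde e_1^2+\tilde\Xi_1+300\kappa^8\sum_{k\le i}b_k^2 .$$
Now (11) follows from $\|y(\tau^*)-y_i\|\le2\kappa^2b_i$ and $\|\tilde y_{m+1}-\tilde q_m\|\le3\kappa^2\tilde b_m$. □

The two schemes can separate only if $Y$ dissipates energy, and by (10) dissipation is itself progress. So progress of $\tilde Y$ forces progress of $Y$.

**Lemma 4.6** *There is an $\eta\in(0,1)$, depending only on $\kappa$, with the following property. Let $Y,\tilde Y$ be schemes with $\tilde y_1=P_{\mathcal C}y_j$ and $\tilde e_1=0$. Let $m\ge1$ and $j'=j+\kappa^2m$. Then*
$$W_{j'}^2\le(1-\eta)W_j^2+2\eta D(\tilde q_m)^2+\Xi_j+\tilde\Xi_1, \tag{12}$$
$$\Sigma_{j'}\le(1-\eta)\Sigma_j+\tilde\Sigma_{m+1}+\Xi_j+\tilde\Xi_1. \tag{13}$$

*Proof* Put $\Lambda=\sum_{j\le k<j'}b_k^2$. Note that $\|y_j-\tilde y_1\|\le\|y_j-q_j\|\le\kappa b_j$. Lemma 4.5, applied to the tail of $Y$ from index $j$, gives an index $j\le i<j'$ with
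$$\|y_i-\tilde q_m\|^2+\sum_{l\le m}\tilde b_l^2\le K(\Lambda+\tilde\Xi_1). \tag{14}$$
By (10), (D2) and (14), for every sufficiently large constant $K_0$,
$$W_{j'}^2\le W_i^2+\Xi_j\le2D(\tilde q_m)^2+K_0(\Lambda+\tilde\Xi_1)+\Xi_j .$$
By (10) again, $\Lambda\le W_j^2-W_{j'}^2+\Xi_j$. Substituting and rearranging gives (12) with $\eta=1/(1+K_0)$.

Now exchange the roles of the two schemes in Lemma 4.5, and let the number of steps tend to infinity. Since $e_j\le\kappa b_j$, this gives $\Sigma_j\le K(b_j^2+\Xi_j+\tilde\Sigma_1)$. Combining it with (14), and enlarging $K_0$ if necessary, we get
$$\Sigma_j\le(1+K_0)\big(\Lambda+\tilde\Sigma_{m+1}+\Xi_j+\tilde\Xi_1\big).$$
As $\Lambda=\Sigma_j-\Sigma_{j'}$, this is (13). □

**Theorem 4.7** *Suppose that Assumption 1 and* (I1) *hold. For $0<\varepsilon\le R$ and $\ell=\lceil\log_2(R/\varepsilon)\rceil$,*
$$\frac{T(4\varepsilon)}K\le N^-(\varepsilon)\le N^+(\varepsilon)\le K\sum_{j=0}^{\ell}T\Big(\frac{2^j\varepsilon}K\Big). \tag{15}$$
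*In particular,* (2) *holds. Under* (I2) *instead of* (I1), *the lower bound holds in the form*
$$N^-(\varepsilon)\ge K^{-1}\,T\Big(4\varepsilon+K\big(\textstyle\sum_k\rho_k\big)^{1/2}\Big).$$

*Proof* Fix an integer $s$ with $(1-\eta/2)^s\le1/4$.

*Upper bound.* Let $Y$ come from a run with $x_1\in\mathcal B$. By (9) and (10), $P_{\mathcal C}y_j\in\mathcal B$ for all $j$, the sequence $W_j$ is nonincreasing, and $W_1\le R$.

Suppose that $W_j>\varepsilon'>0$. Let $\tilde Y$ be the reference sequence from $P_{\mathcal C}y_j$, and let $m=T(\varepsilon')$. Since $D(P_{\mathcal C}y_j)\le W_j$, we have $D(\tilde q_m)\le W_j/2$. Then (12) gives
$$W_{j+\kappa^2m}^2\le(1-\eta/2)W_j^2 .$$
Hence $s\kappa^2T(\varepsilon')$ iterations take $W$ from at most $2\varepsilon'$ to at most $\varepsilon'$.

Apply this to $\varepsilon'=2^j\varepsilon/(1+\kappa)$, with $j$ decreasing from $\ell+\lceil\log_2(1+\kappa)\rceil$ to $0$. The terms with $j>\ell$ are boundedly many, and none exceeds the term with $j=\ell$. Since
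$$D(x_{k+1})\le W_k+\kappa b_k\le(1+\kappa)W_k,$$
the upper bound follows.

*Lower bound.* Let $N=N^-(\varepsilon)$ be finite, and let $x\in\mathcal B$. Take for $Y$ the reference sequence from $x$. Take for $\tilde Y$ a run from $x$ with $D(\tilde q_m)\le\varepsilon$ for some $m\le N$. Put $\hat\varepsilon=\varepsilon$ under (I1), and $\hat\varepsilon=\varepsilon+K(\sum\rho_k)^{1/2}$ under (I2). Then (12), with $j=1$, gives
$$D(\Pi^{\kappa^2N}x)^2\le(1-\eta)D(x)^2+2\eta\hat\varepsilon^2 .$$
If $D(x)>2\hat\varepsilon$, the right side is at most $(1-\eta/2)D(x)^2$. As $\Pi$ preserves $\mathcal B$ and does not increase $D$, we may repeat this $s$ times. We obtain
$$D(\Pi^{s\kappa^2N}x)\le\max\{D(x)/2,\,2\hat\varepsilon\}.$$
Thus $T(4\hat\varepsilon)\le s\kappa^2N$.

Finally, bound each term of the sum in (15) by $T(\varepsilon/K)$ and apply the lower bound. This gives (2). □

Since $T$ does not depend on the parameters, (15) also compares methods with different inertia, relaxation and line search constants. We turn to residuals.

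**Theorem 4.8** *Suppose that Assumption 1 and* (I1) *hold.*

(i) *For every run, the reference sequence with $p_1=x_1$, and every $N\ge1$,*
$$\sum_{k\le N}\|h(w_k)\|^2\le K\sum_{k\le KN}\|h(p_k)\|^2,\qquad \sum_{k\le N}\|h(p_k)\|^2\le K\sum_{k\le KN}\|h(w_k)\|^2 .$$

(ii) *If $\mathcal C=\mathbb R^n$, then* (15) *and* (2) *hold with $T^\circ,M^-,M^+$ in place of $T,N^-,N^+$.*

*Proof* (i) Apply Lemma 4.5 in both orders, and use Lemma 4.3(i), (5) and (6).

(ii) *Lower bound.* Let $N=M^-(\varepsilon)$ be finite, and let $x\in\mathcal B$. Choose a run from $x$ with $\|h(w_m)\|\le\varepsilon$ for some $m\le N$. Apply Lemma 4.5 with the reference sequence from $x$ as $Y$ and this run as $\tilde Y$. By (5) and Lemma 2.2(iii), there are an index $i\le\kappa^2N$ and an integer constant $K_1$ with
$$\|p_i-w_m\|^2\le K_1N\operatorname{res}(x)^2 .$$
Summing Lemma 2.2(ii) along two orbits of $J$ gives
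$$\sum_{l\ge0}\|(I-J)J^lp_i-(I-J)J^lw_m\|^2\le K_1N\operatorname{res}(x)^2 .$$
Some term with $l<16K_1N$ is therefore at most $\operatorname{res}(x)^2/16$. Since $\operatorname{res}(J^lw_m)\le\varepsilon$, for this $l$ we have
$$\operatorname{res}(J^lp_i)\le\varepsilon+\tfrac14\operatorname{res}(x)\le\tfrac12\max\{\operatorname{res}(x),4\varepsilon\}.$$
Hence $T^\circ(4\varepsilon)\le(\kappa^2+16K_1)N$.

*Upper bound.* Consider a run with $x_1\in\mathcal B$ and an index $j$ with $b_j\le2\varepsilon'$. Start the reference sequence at $p_1=y_j\in\mathcal B$. By (D2) and (A3), $\operatorname{res}(p_1)\le\|h(y_j)\|\le4\kappa\varepsilon'$.

For an integer $s\ge1$, put $m=sT^\circ(2^{-s}\varepsilon')$. Then $\operatorname{res}(p_l)\le4\kappa2^{-s}\varepsilon'$ for $l>m$. Apply Lemma 4.5 with this reference sequence as $Y$ and the tail of the run as $\tilde Y$. For every $N\ge1$,
$$\sum_{k=j}^{j+N-1}b_k^2\le K_2\varepsilon'^2\,(m+4^{-s}N),$$
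where $K_2$ does not depend on $s$ or $N$. Choose $s$ with $K_24^{-s}\le1/2$, and take $N=\lceil2K_2m\rceil$. Then $b_k\le\varepsilon'$ for some $j\le k<j+N$.

So passing from level $2\varepsilon'$ to level $\varepsilon'$ costs at most $KT^\circ(\varepsilon'/K)$ iterations. We have $b_1\le W_1\le R$ and $\|h(w_k)\|\le Kb_k$. Summing over dyadic levels as in Theorem 4.7 completes the proof. □

For polynomial rates there is no logarithmic loss.

**Theorem 4.9** *Suppose that Assumption 1 holds, and let $\beta>0$. Let $E_k$ denote either $D(x_k)^2$ or $\sum_{l\ge k}\|h(w_l)\|^2$, where $x_k=w_k=p_k$ for the reference sequence. Consider the following statements, each with an implied constant that is uniform over the sequences concerned.*

(a) *$E_k=O(k^{-\beta})$ for all reference sequences starting in $\mathcal B$.*

(b) *From each start in $\mathcal B$, some run has $E_k=O(k^{-\beta})$.*

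(c) *$E_k=O(k^{-\beta})$ for all runs starting in $\mathcal B$.*

*Under* (I1), *these statements are equivalent. Under* (I2), *statement* (c) *holds provided that $\sum_{l\ge k}\rho_l=O(k^{-\beta})$ and* (a) *holds for every radius. The resulting constants depend only on $\beta$, $R$, the parameters and the constants in the hypotheses.*

*Proof* Clearly (c) implies (b). For each remaining implication, let $Y$ be the scheme to be estimated. For each $j$, let $\tilde Y$ be a sequence from $P_{\mathcal C}y_j$ that has the assumed rate. This starting point lies in $\mathcal B$ if $Y$ has no errors. In general, (9) places it within $(R^2+\Xi_1)^{1/2}$ of $x^*$. In all cases $\tilde\Xi_1=0$.

For the first choice of $E_k$, put $\Phi_k=W_k^2$. Then $D(\tilde q_m)^2=O(m^{-\beta})$.

For the second, put $\Phi_k=\Sigma_k$. Then $\tilde\Sigma_{m+1}=O(m^{-\beta})$. If $\tilde Y$ is a reference sequence, this follows from Lemma 4.3(i). If it is a run, (6) gives
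$$\tilde\Sigma_{m+1}\le K\sum_{l>m/2}\|h(\tilde w_l)\|^2+K\vartheta^{m/2}\sum_{l\ge1}\|h(\tilde w_l)\|^2=O(m^{-\beta}).$$

In both cases, Lemma 4.6 yields a constant $M$ with
$$\Phi_{j+\kappa^2m}\le(1-\eta)\Phi_j+M(m^{-\beta}+j^{-\beta})\qquad(j,m\ge1).$$
Choose $\varsigma\in(0,1/2)$ with $c:=(1-\eta)(1-\varsigma)^{-\beta}<1$. For $k\ge2\kappa^2/\varsigma$, take $m=\lfloor\varsigma k/\kappa^2\rfloor$ and $j=k-\kappa^2m$. Then $(1-\varsigma)k\le j<k$ and $m\ge\varsigma k/(2\kappa^2)$, so
$$k^\beta\Phi_k\le c\,j^\beta\Phi_j+M'$$
for a constant $M'$. For smaller $k$, (10) gives $\Phi_k\le R^2+\Xi_1$. By induction, $k^\beta\Phi_k$ is bounded.

It remains to note that $D(x_{k+1})^2\le K(W_k^2+\xi_k)$ and $\sum_{l\ge k}\|h(w_l)\|^2\le K\Sigma_k$. □

*Remark 4.10* Theorem 4.7 applies to any method that generates schemes with a fixed $\kappa$, $e_1=0$ and $\xi_k=0$, with $q_k$ as output. One example is the unconstrained extragradient method with step $\alpha\in(0,1)$:
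$$z_k=y_k-\alpha h(y_k),\qquad y_{k+1}=y_k-\alpha h(z_k).$$
Take $q_k=y_{k+1}$, $\nu_k=0$, $e_k=0$ and $b_k^2=(1-\alpha^2)\|y_k-z_k\|^2$. Then $G_k=\|y_k-z_k\|^2-\|y_{k+1}-z_k\|^2\ge b_k^2$, and (D2) follows from (A3).

## 5 Test problems

The theorems reduce the study of all direction rules to that of one iteration. We carry this out for three problems, and then give two examples of sharpness. Rule (I1) is assumed unless stated otherwise.

**Problem 1** (Linear systems) Let $\mathcal C=\mathbb R^n$ and $h(x)=A(x-x^*)$, where $A$ is invertible and monotone with $\|A\|\le1$. Define
$$\chi(A)=\max_{\zeta\in\mathbb C,\ |\zeta|=1}\big\|(A+(1-\zeta)I)^{-1}\big\| .$$
We claim that, for $\varepsilon\le R/4$,
$$\chi(A)/K\le N^-(\varepsilon)\le N^+(\varepsilon)\le K\chi(A)\log_2(2R/\varepsilon). \tag{16}$$

Put $Q=(I+A)^{-1}$. For arguments at most $R$, the halving time $T$ is the least $m$ with $\|Q^m\|\le1/2$. Let $M=\max_{|\zeta|=1}\|(\zeta I-Q)^{-1}\|$. The identity $\zeta I-Q=\zeta(A+(1-\bar\zeta)I)Q$ gives $\chi\le M\le2\chi$. The Neumann series gives $M\le\sum_{k\ge0}\|Q^k\|\le2T$.

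For the converse we use a discrete version of a known resolvent argument; compare [18]. Let $\phi_k=\min\{k,2N-k\}$ for $0\le k\le2N$, and put $f_k=\phi_kQ^kx$ there and $f_k=0$ elsewhere. The vectors $f_{k+1}-Qf_k$ have norm at most $\|x\|$, and at most $2N$ of them are nonzero. Parseval's identity yields
$$\tfrac23N^3\|Q^{2N}x\|^2\le\sum_k\|f_k\|^2\le2NM^2\|x\|^2 .$$
Hence $T\le2\lceil2\sqrt3M\rceil$. As $\chi\ge1$, we conclude that $\chi/2\le T\le16\chi$, and (16) follows from Theorem 4.7.

Suppose now that $\|A\|=1$. If $A$ is symmetric, then $\chi(A)=\operatorname{cond}(A)$. So no admissible direction rule attains the square root of the condition number, even when $A$ has only two distinct eigenvalues. If $A$ is skew-symmetric with least singular value $s$, then $\chi(A)=(\sqrt{1+s^2}-1)^{-1}\asymp\operatorname{cond}(A)^2$.

**Problem 2** (Gradient equations) Let $\mathcal C=\mathbb R^n$ and $h=\nabla f$ with $f$ convex. The reference sequence satisfies $f(p_l)-f(p_{l+1})\ge\|p_l-p_{l+1}\|^2$ by convexity, and $f(p_{k+1})-\min f\le R^2/(2k)$ by [19]. With Lemma 2.2(iii), this gives
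$$\sum_{l>k}\|h(p_l)\|^2\le2R^2/k .$$
Apply Theorem 4.9 with $\beta=1$. Every run starting in $\mathcal B$ has $\sum_{l\ge k}\|h(w_l)\|^2=O(1/k)$, and therefore
$$\min_{l\le k}\|h(w_l)\|=O(1/k).$$
The constant depends only on $R$ and the parameters. This holds under (I1), and also under (I2) with $\rho_k=k^{-2}$ and any $\theta<1$. Thus the stopping test is met in $O(1/\varepsilon)$ iterations, rather than the $O(1/\varepsilon^2)$ given by the Fejér inequality. The method never evaluates $f$.

**Problem 3** (A tangent constraint) Let $\mathcal C=\mathbb R\times\{0\}$, let $\Omega$ be the closed unit disc centred at $(0,1)$, and let $h=I-P_\Omega$. Take $R=1$. Here $S=\{0\}$ and $J=(I+P_\Omega)/2$, so
$$\Pi(s,0)=\Big(\tfrac s2\big(1+(1+s^2)^{-1/2}\big),\,0\Big).$$
For $|s|\le1$, one step reduces $|s|$ by an amount comparable to $|s|^3$. Hence $T(\varepsilon)\asymp\varepsilon^{-2}$ for $\varepsilon\le1$. Theorem 4.7 gives $N^-(\varepsilon)\asymp N^+(\varepsilon)\asymp\varepsilon^{-2}$ for $\varepsilon\le1/4$.

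**Problem 4** (The logarithm is necessary) Let $h(x)=x$ on $\mathcal C=\mathbb R$. Take $\theta=0$, $\gamma=3/2$, $a=2/3$, $\bar\sigma\le1/2$, $c_0=1/2$ and $c_1=1$. The direction $d_1=-h(w_1)$ gives $x_2=0$. The directions $d_k=-h(w_k)/2$ give $x_{k+1}=x_k/2$. Thus $N^-(\varepsilon)=1$, while $N^+(\varepsilon)\ge\log_2(R/\varepsilon)$.

**Problem 5** (The worst start is necessary) Let $\mathcal C=\mathbb R^2$ and $h(x)=\operatorname{diag}(1,s)x$ with $0<s\le1/10$. Take $\theta=0$, $\gamma=1$, $a=1/2$, $\bar\sigma\le1/4$, $c_0=1/2$ and $c_1=2$. Start at $(1,\zeta)$ with $s/4\le\zeta\le s$.

The direction $d_1=(-1,1)$ is admissible. It is accepted at the first trial, with $\lambda_1\in[0.86,1]$. The new second coordinate $\zeta-\lambda_1s(\zeta+1/2)$ is negative at $\zeta=s/4$ and positive at $\zeta=s$, so it vanishes for some $\zeta$. From this start, continuing with $d_k=-h(w_k)$ reaches distance $s/10$ in $O(\log(1/s))$ iterations.

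Using $d_k=-h(w_k)$ throughout instead multiplies the second coordinate by at least $1-s$ at each step. That run needs more than $1/(2s)$ iterations. So (2) fails if the counts are taken from a single starting point.

## 6 Conclusion

For Lipschitz monotone equations, projection methods with directions satisfying (3), the line search (4) and stable constant inertia share one complexity on each equation, measured from the worst start in a ball. Up to constants and a logarithm, it is the complexity of the projected proximal point iteration. New directions and stable inertia can improve constants, but a better polynomial rate requires leaving this class.

Three cases are not settled here. They are lower bounds for safeguarded inertia below the level set by the safeguard, the unclipped line search of [1], and the first passage of the residual below a tolerance when $\mathcal C\ne\mathbb R^n$.
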